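# Guarantees for Top-Down Search on Randomly Projected Averages in High-Dimensional Discrete Optimization via Simulation

Claude

*Autonomous unpublished manuscript*

This article studies the hierarchy of averages that guides the projected Gaussian Markov improvement algorithm (pGMIA) and its multi-layer extension. These algorithms split the $d$ dimensions of an integer hyperbox into $m$ batches and score a partial solution by the average response of its completions. We ask how good a solution is reached by following the best average from the top layer to the bottom. The answer depends on whether the batches are random. With random batches, one pass closes, in expectation, at least one tenth of the gap between the mean and the minimum of any convex quadratic. For a convex polynomial, it closes a fraction that depends only on the degree. Neither bound depends on the dimension, the batch sizes, or the conditioning. For smooth convex objectives whose total coordinate curvature is small relative to the gap, the worst-case fraction with equal batches tends to exactly $m/(2m-1)$. With fixed equal batches, the worst-case fraction for convex quadratics is only of order $(md)^{-1/2}$. Choosing two layers by distance correlation can also drive the fraction to zero.

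CCS Concepts: • **Theory of computation → Discrete optimization**; **Approximation algorithms analysis**; • **Computing methodologies → Modeling and simulation**

Additional Key Words and Phrases: Discrete optimization via simulation, projection, hierarchical search, method of conditional expectations, random order

## 1 INTRODUCTION

In **discrete optimization via simulation (DOvS)**, a high-dimensional solution space is often searched one group of dimensions at a time. The **projected Gaussian Markov improvement algorithm (pGMIA)** of Li and Song [2024] does so by averaging. It groups the solutions that agree on a batch of dimensions into a node, whose response is the mean of theirs. It looks for a node with a good response and then searches inside that node. The pGMIA+ repeats the construction over many layers. This design presumes that a good average leads to a good solution. Two convex examples show that it need not.

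(i) Several activities share a budget, and deviations from the budget are penalized quadratically. Most of the achievable improvement comes from moving resources from less profitable activities to more profitable ones. If each batch contains equally profitable activities, no layer can see this move.

(ii) The cost of a system is the largest of its many coordinates. Every top-layer node then has nearly the same average, and a negligible secondary cost can steer the search into a node that contains no good solution.

Hierarchical search has a long history in DOvS. Shi and Ólafsson [2000] introduce nested partitions, Mes et al. [2011] build Bayesian models at several levels of aggregation, and Salemi et al. [2019] search over regional averages under a fixed partition. Avci et al. [2026] decompose the prior into low-dimensional Gaussian Markov random fields. Li and Song [2024] prove that their algorithms converge when run forever, which does not tell us whether the averages help. They also report that random batches do at least as well as batches chosen by distance correlation. We are not aware of an earlier bound on the quality of the solution to which their averages lead.

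Two other lines of work are related. The first is the *method of conditional expectations* [Raghavan 1988], of which top-down search is a batched form. Its standard guarantee is that the output is no worse than the mean. We bound the advantage over the mean, a measure studied by Håstad and Venkatesh [2004]. Mathieu and Schudy [2008] show that a random order gives a greedy method a small additive error on dense cut problems.

The second is *coordinate descent*. For a quadratic objective, top-down search is one sweep of exact block minimization over the lattice, started at the center of the box. Sun and Ye [2021] show that a fixed order can be polynomially slower than independent sampling. Kim et al. [2025] prove a benefit of random permutations for a structured class of quadratics, and a recent preprint [Tight Complexity 2026] treats general smooth strongly convex functions. These are convergence rates that depend on the conditioning. Our guarantees concern a single pass on a bounded lattice and require no strong convexity. For nonquadratic objectives, the function being minimized also changes from layer to layer.

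In this article, we show that random batches remove the failure in (i), and that a regularity condition along the coordinate axes then removes the failure in (ii). Table 1 summarizes the results.

*Table 1. Worst-Case Fraction of the Mean-to-Optimum Gap Closed with $m\ge2$ Equal Batches*

| Objective | Batches | Fraction | Result |
|---|---|---|---|
| Convex quadratic | Random | At least $1/10$ | Theorem 3.1 |
| Convex polynomial of degree $q$ | Random | At least $c(q)>0$ | Theorem 3.1 |
| Convex, vanishing coordinate curvature | Random | $m/(2m-1)$ | Theorem 3.4 |
| Convex quadratic | Fixed | $\Theta((md)^{-1/2})$ | Theorem 4.1 |
| Convex quadratic, $m=2$ | Sensitivity-ranked | $\Theta(d^{-1/2})$ | Theorem 4.1 |
| Arbitrary quadratic, $d\ge 2m$ | Random | $\Theta(1/m)$ | Proposition 4.2 |

Section 2 defines the search, and Section 3 gives the guarantees for random batches. Section 4 shows what is lost without randomness, convexity, or regularity. Section 5 concludes. All proofs are in the appendices.

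## 2 TOP-DOWN SEARCH ON PROJECTED RESPONSES

We minimize $y(\mathbf x)=\mathrm E[Y(\mathbf x)]$ over a hyperbox $\mathscr X$, where $Y(\mathbf x)$ is the simulation output. After rescaling, the $i$th coordinate takes $k_i\ge3$ equally spaced values from $-1$ to $1$. Let $\mathbf U$ be uniform on $\mathscr X$, let $\mathbf x^*$ be an optimum, and define
$$\bar y\triangleq\mathrm E[y(\mathbf U)],\qquad y^*\triangleq y(\mathbf x^*),\qquad \Delta\triangleq\bar y-y^*.$$
We assume $\Delta>0$.

### 2.1 Nodes, Responses, and Gain

For $S\subseteq\{1,\dots,d\}$, let $\mathbf x_S$ be $\mathbf x$ with its coordinates outside $S$ set to zero. Write $\mathscr X_S=\{\mathbf x_S:\mathbf x\in\mathscr X\}$ and $\mathscr C_S=\{\mathbf x_S:\mathbf x\in[-1,1]^d\}$. A *node* is a pair $(S,\mathbf x)$ with $\mathbf x\in\mathscr X_S$. Following Li and Song [2024], its *response* is
$$z(S,\mathbf x)\triangleq\mathrm E[y(\mathbf x+\mathbf U_{S^c})].$$

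A *projection* is an ordered partition $\mathscr P=(B_1,\dots,B_m)$ of the dimensions into batches of sizes $d_1,\dots,d_m$. We number the layers from the top and set $S_j=B_1\cup\dots\cup B_j$, with $S_0=\emptyset$. The projection is *random* if it is uniform among all partitions with these sizes.

> **ALGORITHM 1:** Top-Down Search
>
> 1. Set $\mathbf x^0=\mathbf 0$.
> 2. For $j=1,\dots,m$, choose $\mathbf u^j\in\mathscr X_{B_j}$ to minimize $z(S_j,\mathbf x^{j-1}+\mathbf u^j)$, and set $\mathbf x^j=\mathbf x^{j-1}+\mathbf u^j$.
> 3. Return $\hat{\mathbf x}=\mathbf x^m$.

The choice in layer $j$, including tie-breaking, may depend on $B_1,\dots,B_j$ and on randomness independent of $\mathscr P$. Let $Z_j=z(S_j,\mathbf x^j)$. A node's response is the average over its children, so $\bar y=Z_0\ge\dots\ge Z_m=y(\hat{\mathbf x})$. The *gain* is
$$\Gamma\triangleq\bar y-\mathrm E[y(\hat{\mathbf x})],$$
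and $\Gamma/\Delta$ is the fraction of the gap that the search closes.

In a simulation, responses must be estimated. In Section 3.1, we therefore allow the node chosen in layer $j$ to be worse than the best available one by a random amount $\eta_j\ge0$, and we write $\eta=\mathrm E[\sum_j\eta_j]$. Elsewhere, $\eta=0$.

Algorithm 1 describes where the hierarchy points. It does not model the improvement criterion by which the pGMIA allocates samples, or its additional sampling near the current best solution.

### 2.2 Elementary Bounds

We have $v_i\triangleq\mathrm E[U_i^2]=(k_i+1)/(3(k_i-1))\le2/3$. For convex $h$, the mean of $h(U_i)$ is a mixture of the trapezoidal average of $h$ and $(h(1)+h(-1))/2$. Both are at least $\frac12\int_{-1}^1h$. Hence
$$\mathrm E(|U_i|-s)_+\ge(1-s)^2/2,\qquad 0\le s\le1.\tag{1}$$

Suppose $y$ is a convex quadratic with Hessian $\mathbf H$, and let $\|\mathbf u\|_{\mathbf H}^2=\mathbf u^\top\mathbf H\mathbf u$. Then
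$$z(S,\mathbf x)=y(\mathbf x)+\tfrac12\sum\nolimits_{i\notin S}H_{ii}v_i.\tag{2}$$
Let $B\subseteq S^c$ and $\mathbf u\in\mathscr C_B$. Rounding the coordinates in $B$ independently and without bias to adjacent feasible values gives variances at most $(k_i-1)^{-2}\le v_i-1/3$. Therefore,
$$z(S,\mathbf x)-\min_{\mathbf u'\in\mathscr X_B}z(S\cup B,\mathbf x+\mathbf u')\ \ge\ \tfrac16\sum\nolimits_{i\in B}H_{ii}-\nabla y(\mathbf x)^\top\mathbf u-\tfrac12\|\mathbf u\|_{\mathbf H}^2.\tag{3}$$

## 3 GUARANTEES FOR RANDOM PROJECTION

Section 3.1 shows that a random projection closes a constant fraction of the gap. Section 3.2 identifies the exact fraction when each dimension contributes little curvature.

### 3.1 A Dimension-Free Guarantee

In Example (ii), the curvature along a coordinate segment can concentrate near one end. Assumption 1 excludes this by requiring every quarter of the segment to carry a share of the curvature.

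**Assumption 1.** *The function $y$ is convex and continuously differentiable on $[-1,1]^d$. There is $K\ge4$ such that every function $\psi$ obtained from $y$ by fixing all but one coordinate in $[-1,1]$ satisfies*
$$\psi'(1)-\psi'(-1)\le K\big(\psi'(s+\tfrac12)-\psi'(s)\big),\qquad -1\le s\le\tfrac12.\tag{4}$$

The assumption does not compare different segments, and it places no bound on the size of the curvature.

**Theorem 3.1.** *Let $\mathscr P$ be random, with any number of layers and any batch sizes.*

*(a) If $y$ is a convex quadratic, then $\Gamma\ge\Delta/10-\eta$.*

*(b) Under Assumption 1, $\Gamma\ge\Delta/(960K^2)-\eta$.*

*(c) A polynomial that is convex on $[-1,1]^d$ and has degree at most $q\ge2$ in each variable satisfies Assumption 1 with $K=14^{q-1}$.*

The proof is in Appendix A. The constants have not been optimized. Part (c) covers the Zakharov function and all of its translates, in every dimension.

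The difficulty is that upper-layer decisions are irrevocable and depend on the projection in a complicated way. Lemma 3.2 lets us avoid tracking them. It shows that the remaining dimensions can compensate even for an adversary who controls a small random set of dimensions. Call a set *$t$-random* if it contains each dimension independently with probability $t$.

**Lemma 3.2.** *Let $f$ be convex and continuous on $[-1,1]^d$, let $\mathbf a\in[-1,1]^d$, and let $S$ be $t$-random with $t\le1/2$. Let $\mathbf V$ have independent coordinates, where $V_i$ equals $1$, $-1$, and $a_i$ with probabilities $t$, $t$, and $1-2t$. Then*
$$\mathrm E\Big[\max_{\mathbf x\in\mathscr C_S}\ \min_{\mathbf w\in\mathscr C_{S^c}}f(\mathbf x+\mathbf w)\Big]\le\mathrm E[f(\mathbf V)].$$

Lemma 3.2 is an analogue for convex functions of the shattering inequality of Pajor [1985], and its proof uses a similar induction; see also Kozma and Moran [2013].

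Because estimation errors enter Theorem 3.1 additively, a polynomial simulation budget suffices.

**Corollary 3.3.** *Let $c$ be the constant $1/10$ or $1/(960K^2)$ in Theorem 3.1. Suppose that $k_i\le k$ for all $i$ and that $\mathrm{Var}[Y(\mathbf x+\mathbf U_{S^c})]\le\sigma^2$ at every node, with $\sigma>0$. Use a random projection with $m=d$. In each layer, select the node with the best sample mean over $n=\lceil8kd^2\sigma^2/(c\Delta)^2\rceil$ independent outputs per node, each simulated at a fresh uniform completion. Then $\Gamma\ge c\Delta/2$, and at most $kdn$ replications are used.*

### 3.2 The Exact Fraction under Small Curvature

**Assumption 2.** *The function $y$ is convex and differentiable on $\mathbb R^d$, and*
$$y(\mathbf x+h\mathbf e_i)\le y(\mathbf x)+h\,\partial_iy(\mathbf x)+L_ih^2/2\quad\text{for all }\mathbf x,\ h,\ i.$$

Let $L=\sum_iL_i$. If $y$ is a fixed smooth function of a few averages of the coordinates, then $L=O(1/d)$, while $\Delta$ can stay of order one. Define
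$$\alpha_j\triangleq\frac{d_j}{d+|S_{j-1}|},\qquad\rho\triangleq1-\prod_{j=1}^m(1-\alpha_j).$$

**Theorem 3.4.** *Let $\mathscr P$ be random.*

*(a) Under Assumption 2, if $\varepsilon\in(0,1]$ and $9L\le\varepsilon\Delta$, then*
$$\Gamma/\Delta\ge\rho-\varepsilon\ln(e/\varepsilon).$$

*(b) Fix $m\ge2$, and let $d\to\infty$ through multiples of $m$ with $d_j/d\to p_j>0$. For every $\delta>0$, there are objectives satisfying Assumption 2 with $L/\Delta\to0$ and $\limsup(\Gamma/\Delta-\rho)\le\delta$.*

See Appendix B for the proof. With equal batches, $\alpha_j=1/(m+j-1)$ and the product telescopes, giving
$$\rho=\frac{m}{2m-1}.$$
Thus, in this regime, two equal layers are guaranteed $2/3$ of the gap and three are guaranteed $3/5$. For any batch sizes, $1-\alpha_j\le(d+|S_{j-1}|)/(d+|S_j|)$, so $\rho\ge1/2$. With $k$ values per dimension, moving from two layers to $d$ layers reduces the number of nodes examined from $2k^{d/2}$ to $kd$. The guarantee falls only from $2/3$ to about $1/2$.

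## 4 WORST-CASE ANALYSIS OF THE ALTERNATIVES

We now remove the hypotheses of Theorem 3.1 one at a time. Throughout this section, $m\ge2$ and every batch has size $b=d/m$. The proofs are in Appendix C.

### 4.1 Fixed and Sensitivity-Ranked Projections

A *marginal score* assigns to dimension $i$ a number determined by the joint distribution of $(U_i,y(\mathbf U))$. One example is the distance correlation that the pGMIA estimates to select its region layer. Another is the first-order Sobol' index.

**Theorem 4.1.** *Let $\mathscr P$ be any fixed projection.*

*(a) Every convex quadratic satisfies $\Gamma/\Delta\ge1/(7\sqrt{md})$.*

*(b) Some convex quadratic satisfies $\Gamma/\Delta\le6/\sqrt{md}$.*

*(c) Let $m=2$ and let all $k_i$ be equal. There is a convex quadratic such that, for every marginal score, placing the $d/2$ highest-scoring dimensions in the top layer (with ties broken by index) gives $\Gamma/\Delta\le10/\sqrt d$.*

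Parts (b) and (c) use Example (i) in the form
$$y(\mathbf x)=\frac12\Big(\sum_{i=1}^dx_i\Big)^2-\theta\sum_{j=1}^mj\sum_{i\in B_j}x_i,\tag{5}$$
with $\theta$ of order $\sqrt b$. Here $L/\Delta=O((md)^{-1/2})$. On this same objective, Theorem 3.4 shows that a random projection closes a fraction of at least $m/(2m-1)-o(1)$. Ranking by sensitivity groups similar dimensions together, whereas the improvement comes from trading dissimilar ones against each other. The loss occurs even when the sensitivities are known exactly.

### 4.2 Nonconvex and Irregular Objectives

**Proposition 4.2.** *(a) If $\mathscr P$ is random and $b\ge2$, then every quadratic, convex or not, satisfies $\Gamma/\Delta\ge1/(11m)$.*

*(b) If all $k_i=3$, some quadratic satisfies $\Gamma/\Delta\le3/m$ under every projection.*

*(c) If all $k_i=3$ and $m=2$, some convex function satisfies $\Gamma/\Delta=O(d(2/3)^{d/2})$ under every projection.*

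Convexity is therefore what makes additional layers inexpensive, but convexity alone gives no dimension-free guarantee.

## 5 CONCLUSIONS

With random batches, following the best average closes a constant fraction of the gap for every convex polynomial of bounded degree. When the coordinate curvature is small, the sharp fraction for equal batches is $m/(2m-1)$. Fixed and sensitivity-ranked batches admit no dimension-free guarantee, even for convex quadratics. These results support random projection selection and the use of many small layers on convex problems.

The best constant for convex quadratics and the correct dependence on $K$ remain open. It would also be useful to bound the selection errors $\eta_j$ produced by the pGMIA's own sampling rule, and to quantify the further gain from repeated projection updates.

## APPENDICES

## A PROOFS FOR SECTION 3.1

### A.1 Proof of Lemma 3.2

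We use induction on $d$, the case $d=0$ being trivial. Condition on $S'=S\setminus\{1\}$, let $R'=\{2,\dots,d\}\setminus S'$, and define
$$\psi(u)=\max_{\mathbf x\in\mathscr C_{S'}}\ \min_{\mathbf w\in\mathscr C_{R'}}f(u\mathbf e_1+\mathbf x+\mathbf w).$$
Partial minimization and pointwise maximization preserve convexity, so $\psi$ is convex.

If $1\in S$, the max-min value in the lemma equals $\max\{\psi(1),\psi(-1)\}$. If $1\notin S$, it is at most $\psi(u)$ for every $u\in[-1,1]$. Its conditional expectation is thus at most
$$t\max\{\psi(1),\psi(-1)\}+t\min\{\psi(1),\psi(-1)\}+(1-2t)\psi(a_1)=t\psi(1)+t\psi(-1)+(1-2t)\psi(a_1).$$
Average over $S'$ and apply the induction hypothesis to $f(u,\cdot)$ for $u=1,-1,a_1$. ∎

### A.2 Reduction to Single Dimensions

For $i\notin S$, define the gain from fixing dimension $i$ alone by
$$\gamma_i(S,\mathbf x)=z(S,\mathbf x)-\min_{\mathbf u\in\mathscr X_{\{i\}}}z(S\cup\{i\},\mathbf x+\mathbf u)\ge0.$$
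Write $\Gamma'=\Gamma+\eta$.

**Lemma A.1.** *Let $\mathscr P$ be random. There are random nodes $(S(t),\mathbf x(t))$, $0\le t<1$, such that $S(t)$ is $t$-random and, with $G(t)=\mathrm E\sum_{i\notin S(t)}\gamma_i(S(t),\mathbf x(t))$,*
$$\mathrm E[z(S(t),\mathbf x(t))]\ge\bar y-\Gamma',\qquad\int_0^1\frac{G(t)}{1-t}\,dt\le\Gamma'.\tag{6}$$

*Proof.* Generate $\mathscr P$ by cutting a uniform permutation $\pi$ into batches. We define a node $\mathcal N_n$ on $\{\pi(1),\dots,\pi(n)\}$ for each $0\le n\le d$. If $n=|S_j|$, take $\mathcal N_n=(S_j,\mathbf x^j)$. Otherwise, extend $\mathcal N_{n-1}$ by the best value in dimension $\pi(n)$.

When $n+1=|S_j|$, the best extension of $\mathcal N_n$ is one of the candidates in layer $j$. Hence, for every $n<d$,
$$z(\mathcal N_{n+1})\le z(\mathcal N_n)-\gamma_{\pi(n+1)}(\mathcal N_n)+\sum\nolimits_j\eta_j1\{n+1=|S_j|\}.$$
Summing from $n$ onward gives $\mathrm E[z(\mathcal N_n)]\ge\bar y-\Gamma'$. Given $\mathcal N_n$, the dimension $\pi(n+1)$ is uniform among the remaining $d-n$. Summing from zero therefore gives
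$$\sum_{n<d}\frac{g_n}{d-n}\le\Gamma',\qquad\text{where }g_n=\mathrm E\sum_{l>n}\gamma_{\pi(l)}(\mathcal N_n).$$

Let $(S(t),\mathbf x(t))=\mathcal N_N$, where $N$ is an independent Binomial$(d,t)$ variable. Then $S(t)$ is $t$-random and the first inequality in (6) holds. The second follows from
$$\int_0^1\binom dnt^n(1-t)^{d-n-1}\,dt=\frac1{d-n}.\qquad∎$$

### A.3 Proof of Theorem 3.1(a)

Let $D=\operatorname{tr}\mathbf H$ and $J=\bar y-y(\mathbf 0)$, so that $J\le D/3$ by (2). Write $R=S(t)^c$ and $\boldsymbol\xi=\nabla y(\mathbf x(t))$. Taking $\mathbf u=\mathbf 0$ and $\mathbf u=\pm\mathbf e_i$ in (3) gives
$$\gamma_i\ge H_{ii}/6,\qquad\gamma_i\ge|\xi_i|-H_{ii}/3.$$
Also, $\mathrm E\sum_{i\in R}H_{ii}=(1-t)D$. Inserting the first bound in (6) yields $D\le6\Gamma'$, and hence $J\le2\Gamma'$. Inserting the second bound for $t\le1/3$ and the first for $t>1/3$, the terms in $D$ cancel, and we obtain
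$$\Gamma'\ge\int_0^{1/3}\mathrm E\|\boldsymbol\xi_R\|_1\,dt.\tag{7}$$

By convexity, $\|\boldsymbol\xi_R\|_1\ge y(\mathbf x(t))-\min_{\mathbf w\in\mathscr C_R}y(\mathbf x(t)+\mathbf w)$. Equations (2) and (6) give
$$\mathrm E[y(\mathbf x(t))]\ge\bar y-\Gamma'-(1-t)J.$$
To bound the minimum, apply Lemma 3.2 with $\mathbf a=\mathbf x^*$. Then $\mathrm E[\mathbf V]=(1-2t)\mathbf x^*$ and $\mathrm{Var}(V_i)\le4t(1-t)$. The expected minimum is therefore at most
$$y((1-2t)\mathbf x^*)+2t(1-t)D\le\bar y-2tJ-(1-2t)\Delta+2t(1-t)D.$$
Combining the two bounds,
$$\mathrm E\|\boldsymbol\xi_R\|_1\ge(1-2t)\Delta-\Gamma'-(1-3t)J-2t(1-t)D.$$
Substitution in (7) gives
$$\Gamma'\ge\tfrac29\Delta-\tfrac13\Gamma'-\tfrac16J-\tfrac7{81}D\ge\tfrac29\Delta-\tfrac{32}{27}\Gamma'.$$
Thus $\Gamma'\ge6\Delta/59>\Delta/10$. ∎

### A.4 Proof of Theorem 3.1(b) and (c)

**Lemma A.2.** *Let $\psi$ be convex and continuously differentiable on $[-1,1]$ and satisfy (4). Let $U$ be one coordinate of $\mathbf U$, and let $\gamma$ be $\mathrm E[\psi(U)]$ minus the minimum of $\psi$ over the feasible values.*

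*(i) For $|w|\le1$, $\mathrm E[\psi'(U)(U-w)]\le(1+9K)\gamma$.*

*(ii) Let $|c|\le1/2$ and $t\le1/(48K)$. If $V$ equals $1$, $-1$, and $c/(1-2t)$ with probabilities $t$, $t$, and $1-2t$, then $\mathrm E[\psi(V)]\le\mathrm E[\psi(c+U/2)]$.*

*Proof.* Let $\omega=\psi'(1)-\psi'(-1)$.

(i) The smallest nonnegative feasible value $u_0$ is at most $1/3$. Compare $\mathrm E[\psi(U)]$ with $(\psi(u_0)+\psi(-u_0))/2$. By symmetry of $U$, (4), and (1),
$$\gamma\ge\tfrac12\mathrm E\int_{u_0}^{|U|}\big(\psi'(s)-\psi'(-s)\big)ds\ge\frac{\omega}{2K}\mathrm E(|U|-\tfrac13)_+\ge\frac\omega{9K}.$$
Let $g=\min_{[-1,1]}|\psi'|$. If $g>0$, then $\psi$ is monotone, and comparison with the better endpoint gives $\gamma\ge g$. This inequality is trivial if $g=0$. The claim follows because $|\psi'|\le g+\omega$ and $\mathrm E|U-w|\le1$.

(ii) By reflection, assume $c\ge0$. Since $\mathrm E[V]=c$, we have $\mathrm E(V-c)_+=\mathrm E(c-V)_+=t(1+c)$. Therefore,
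$$\mathrm E[\psi(V)]-\psi(c)\le\psi'(1)\mathrm E(V-c)_+-\psi'(-1)\mathrm E(c-V)_+\le\tfrac32t\omega\le\frac\omega{32K}.$$
On the other hand, (4) and (1) give
$$\mathrm E[\psi(c+U/2)]-\psi(c)=\tfrac12\mathrm E\int_0^{|U|/2}\big(\psi'(c+s)-\psi'(c-s)\big)ds\ge\frac\omega{4K}\mathrm E(|U|-\tfrac12)_+\ge\frac\omega{32K}.\quad∎$$

*Proof of Part (b).* Fix a node $(S,\mathbf x)$, and let $R=S^c$ and $\mathbf X=\mathbf x+\mathbf U_R$. For $i\in R$, define
$$\psi_i(u)=\mathrm E[y(\mathbf x+u\mathbf e_i+\mathbf U_{R\setminus\{i\}})].$$
Condition (4) is preserved by averaging, so it holds for $\psi_i$. For any $\mathbf w\in\mathscr C_R$, convexity and Lemma A.2(i) give
$$z(S,\mathbf x)-y(\mathbf x+\mathbf w)\le\sum_{i\in R}\mathrm E[\partial_iy(\mathbf X)(U_i-w_i)]=\sum_{i\in R}\mathrm E[\psi_i'(U_i)(U_i-w_i)]\le(1+9K)\sum_{i\in R}\gamma_i(S,\mathbf x).\tag{8}$$

Let $t\le\tau\triangleq1/(48K)$, and take $\mathbf a=\mathbf x^*/(2(1-2t))$ in Lemma 3.2. Using Lemma A.2(ii), replace $V_i$ by $(x_i^*+U_i)/2$, one coordinate at a time. This gives
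$$\mathrm E[y(\mathbf V)]\le\mathrm E[y((\mathbf x^*+\mathbf U)/2)]\le\bar y-\Delta/2.$$

Apply (8) at $(S(t),\mathbf x(t))$ with the minimizing $\mathbf w$. By Lemma 3.2 and (6),
$$\Delta/2\le\Gamma'+(1+9K)G(t).$$
Integrating over $[0,\tau]$ and using (6) again yields $\tau\Delta/2\le(\tau+1+9K)\Gamma'\le10K\Gamma'$, which is the claim. ∎

*Proof of Part (c).* By Chebyshev's growth inequality, a polynomial of degree at most $n$ that is bounded by $M$ on $[-1,1]$ is bounded by $(2|u|)^nM$ at any $|u|\ge1$. Let $w=\psi'(s+\frac12)-\psi'(s)$. Since $\psi'$ is monotone, it differs from a constant by at most $w/2$ on $[s,s+\frac12]$. The affine map that takes this interval to $[-1,1]$ takes $[-1,1]$ into $[-7,7]$. Hence $\psi'(1)-\psi'(-1)\le14^{q-1}w$. ∎

### A.5 Proof of Corollary 3.3

In each layer, $\eta_j$ is at most the difference between the largest and smallest estimation errors. The square of this difference is at most twice the sum of the squared errors. Thus $\mathrm E[\eta_j]\le\sigma\sqrt{2k/n}$ and $\eta\le c\Delta/2$. Apply Theorem 3.1. ∎

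## B PROOF OF THEOREM 3.4

### B.1 Preliminaries

We use two published inequalities.

- *Sampling.* Let $\Phi:\mathbb R^d\to\mathbb R$ be convex, and draw a fixed number of vectors uniformly from a finite collection. The expectation of $\Phi$ at their sum is no larger without replacement than with replacement [Hoeffding 1963, Theorem 4; Gross and Nesme 2010].
- *Contraction.* For real functions $h,\phi_1,\dots,\phi_r$ on a common set and independent uniform signs $\epsilon_l$, we have $\mathrm E\sup(h+\sum_l\epsilon_l|\phi_l|)\le\mathrm E\sup(h+\sum_l\epsilon_l\phi_l)$ [Meir and Zhang 2003, Lemma 5].

We also need a bound of the kind used in parallel coordinate descent [Richtárik and Takáč 2016]. Let $f$ satisfy Assumption 2, and let $\mathbf h_l=h_l\mathbf e_{I_l}$ be independent bounded random vectors. Then
$$\mathrm E\Big[f\Big(\mathbf x+\sum_l\mathbf h_l\Big)\Big]\le f\Big(\mathbf x+\sum_l\mathrm E[\mathbf h_l]\Big)+\frac12\sum_l\mathrm E[L_{I_l}h_l^2].\tag{9}$$
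For one vector, this follows from Assumption 2 and $f(\mathbf x)+\nabla f(\mathbf x)^\top\mathrm E[\mathbf h]\le f(\mathbf x+\mathrm E[\mathbf h])$. The general case follows by treating the vectors one at a time.

The next lemma plays the role of Lemma 3.2. It rests on symmetrization and contraction, which Bei and Wu [2026] also apply to randomly restricted optimization problems.

**Lemma B.1.** *Let $R$ be a uniform subset of $r\ge1$ dimensions, and let $\mu=2d/r-1$. Under Assumption 2,*
$$\mathrm E\Big[\max_{\mathbf x\in\mathscr C_{R^c}}\ \min_{\mathbf w\in\mathscr C_R}y(\mathbf x+\mu\mathbf w)\Big]\le y^*+8Ld/r.$$

*Proof.* Let $\lambda=2d/r$. Taking the supremum over all tangent planes $\mathbf u\mapsto\beta+\boldsymbol\xi^\top\mathbf u$ of $y$, define
$$\Phi(\mathbf c)=\sup\Big(\beta+\boldsymbol\xi^\top\mathbf x^*+\sum\nolimits_ic_i|\xi_i|\Big).$$
This function is convex. It is finite because it is at most the maximum of $y(\mathbf x^*+\mathbf u)$ over $|u_i|\le|c_i|$.

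Fix $\mathbf x$ and let $\mathbf w$ be a minimizer. By optimality, the tangent plane at $\mathbf x+\mu\mathbf w$ satisfies $\boldsymbol\xi^\top\mathbf w=-\|\boldsymbol\xi_R\|_1$. Since $\boldsymbol\xi^\top\mathbf x\le\|\boldsymbol\xi_{R^c}\|_1$ and $\boldsymbol\xi^\top\mathbf x^*\ge-\|\boldsymbol\xi\|_1$,
$$y(\mathbf x+\mu\mathbf w)\le\beta+\|\boldsymbol\xi\|_1-\lambda\|\boldsymbol\xi_R\|_1\le\Phi(2\cdot\mathbf 1-\lambda\mathbf 1_R).$$

Let $I_l$ and $I_l'$, $1\le l\le r$, be independent uniform dimensions, so that $\lambda\,\mathrm E\sum_l\mathbf e_{I_l'}=2\cdot\mathbf 1$. The sampling inequality, Jensen's inequality, symmetry, and convexity give
$$\mathrm E\,\Phi(2\cdot\mathbf 1-\lambda\mathbf 1_R)\le\mathrm E\,\Phi\Big(\lambda\sum_l(\mathbf e_{I_l'}-\mathbf e_{I_l})\Big)=\mathrm E\,\Phi\Big(\lambda\sum_l\epsilon_l(\mathbf e_{I_l'}-\mathbf e_{I_l})\Big)\le\mathrm E\,\Phi\Big(2\lambda\sum_l\epsilon_l\mathbf e_{I_l}\Big).$$
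Contraction removes the absolute values in $\Phi$, so the last term is at most $\mathrm E[y(\mathbf x^*+2\lambda\sum_l\epsilon_l\mathbf e_{I_l})]$. By (9), this is at most $y^*+2\lambda^2rL/d=y^*+8Ld/r$. ∎

### B.2 Proof of Part (a)

Condition on the first $j-1$ layers. Put $\mathbf x=\mathbf x^{j-1}$, $R=S_{j-1}^c$, $r=|R|$, $L_R=\sum_{i\in R}L_i$, and $\mu=2d/r-1$. Note that $\alpha_j\mu=d_j/r$.

The function $f(\cdot)=\mathrm E[y(\cdot+\mathbf U_R)]$ satisfies Assumption 2 with the same constants. Moreover, $f(\mathbf x)=Z_{j-1}$, and $f\le y+L_R/2$ by (9). Let $\mathbf w\in\mathscr C_R$ minimize $y(\mathbf x+\mu\mathbf w)$, and let $\boldsymbol\zeta$ have independent $\pm1$ coordinates with mean $\mathbf w$.

The batch $B=B_j$ is a uniform $d_j$-subset of $R$. The node $(S_j,\mathbf x+\boldsymbol\zeta_B)$ is a candidate in layer $j$, and its response is at most $f(\mathbf x+\boldsymbol\zeta_B)$ by Jensen's inequality. Averaging over $\boldsymbol\zeta$ and using (9),
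$$Z_j\le f(\mathbf x+\mathbf w_B)+\tfrac12\sum\nolimits_{i\in B}L_i(1-w_i^2).$$
The sampling inequality and (9) also give
$$\mathrm E_B[f(\mathbf x+\mathbf w_B)]\le f(\mathbf x+\alpha_j\mu\mathbf w)+\tfrac12\alpha_j\mu\sum\nolimits_{i\in R}L_iw_i^2.$$
Together with the convexity of $f$, these yield
$$\mathrm E_B[Z_j]\le f(\mathbf x+\alpha_j\mu\mathbf w)+\tfrac12\alpha_j\mu L_R\le(1-\alpha_j)Z_{j-1}+\alpha_j\Big(y(\mathbf x+\mu\mathbf w)+\tfrac12(1+\mu)L_R\Big).$$

Now remove the conditioning, and let $\Delta_j=\mathrm E[Z_j]-y^*$. We have $\frac12(1+\mu)\mathrm E[L_R]=L$. Lemma B.1 and the trivial bounds $\Delta_j\le\Delta_{j-1}\le\Delta$ imply
$$\Delta_j\le(1-\alpha_j)\Delta_{j-1}+\alpha_j\Delta\min\Big\{1,\frac{\varepsilon}{1-|S_{j-1}|/d}\Big\}.$$
This is a recursion of the type used for the continuous greedy algorithm [Calinescu et al. 2011]. Since $\alpha_j\le d_j/d$ and the minimum is nondecreasing in $|S_{j-1}|$, iteration gives
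$$\frac{\Delta_m}\Delta\le1-\rho+\int_0^1\min\Big\{1,\frac\varepsilon{1-t}\Big\}dt=1-\rho+\varepsilon\ln(e/\varepsilon).$$
The claim follows from $\Gamma=\Delta-\Delta_m$. ∎

### B.3 Proof of Part (b)

We first construct a limiting problem in $m$ variables. Let $t_0=0$, $a_0=1$, and
$$t_j=p_1+\dots+p_j,\qquad\lambda_j=\frac{a_{j-1}}{1+t_{j-1}},\qquad a_j=a_{j-1}-p_j\lambda_j.$$
Then $1=\lambda_1>\dots>\lambda_m>0$ and $\rho\to1-a_m$. For $\kappa>0$ with $\kappa\sum_l1/\lambda_l<1$, define
$$\phi(\mathbf s)=\max_l\lambda_l(1-s_l)+\kappa\sum\nolimits_ls_l.$$
Let $s^j_l=1-a_j/\lambda_l$ for $l\le j$, and $s^j_l=-t_j$ for $l>j$. The two formulas agree at $l=j+1$, and $\mathbf s^0=\mathbf 0$.

We claim that $\mathbf s^j$ is the unique minimizer of $\phi$ on the cube $\mathbf s^{j-1}+[-p_j,p_j]^m$. It lies in the cube because $s_l^j-s_l^{j-1}$ equals $p_j\lambda_j/\lambda_l$ for $l\le j$ and $-p_j$ for $l>j$. The maximum in $\phi(\mathbf s^j)$ equals $a_j$, since $\lambda_l(1+t_j)\le a_j$ for $l>j$.

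Any $\mathbf s$ in the cube has $s_j\le s_j^j$, so its maximum is $a_j+h$ with $h\ge0$. It follows that $s_l\ge s_l^j-h/\lambda_l$ for $l\le j$, while $s_l\ge s_l^j$ for $l>j$. If $h>0$, then
$$\phi(\mathbf s)-\phi(\mathbf s^j)\ge h\Big(1-\kappa\sum\nolimits_l1/\lambda_l\Big)>0.$$
If $h=0$, then $\mathbf s\ge\mathbf s^j$ coordinatewise, so $\phi(\mathbf s)>\phi(\mathbf s^j)$ unless $\mathbf s=\mathbf s^j$. This proves the claim.

Next, divide the $d$ dimensions into $m$ fixed groups of equal size. Let $s_l(\mathbf x)$ be the mean of the coordinates in group $l$, and set
$$y(\mathbf x)=d^{-1/2}\ln\sum_l\exp\big(\sqrt d\,\lambda_l(1-s_l(\mathbf x))\big)+\kappa\sum_ls_l(\mathbf x).$$
Assumption 2 holds with $L_i=\sqrt d\,(m/d)^2$, so $L\to0$. The smoothing changes $\phi$ by at most $d^{-1/2}\ln m$. Also, $\phi$ is Lipschitz, and each $s_l(\mathbf U_{S^c})$ has mean zero and variance at most $m/d$. Hence $z(S,\mathbf x)=\phi(\mathbf s(\mathbf x))+O(d^{-1/2})$ uniformly over all nodes.

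The fraction of each group that falls in $B_j$ tends to $p_j$ in probability. Consequently, the set $\{\mathbf s(\mathbf u):\mathbf u\in\mathscr X_{B_j}\}$ converges in probability to $[-p_j,p_j]^m$ in Hausdorff distance. By the uniqueness just proved and induction on $j$, $\mathbf s(\mathbf x^j)\to\mathbf s^j$ in probability.

The objectives are uniformly bounded on the box, so $\mathrm E[y(\hat{\mathbf x})]\to\phi(\mathbf s^m)\ge a_m-m\kappa$. Moreover, $\bar y\to1$ and $y^*\le y(\mathbf 1)\to m\kappa<1$. Thus $L/\Delta\to0$ and
$$\limsup\frac\Gamma\Delta\le\frac{1-a_m+m\kappa}{1-m\kappa}.$$
Taking $\kappa$ small completes the proof. ∎

## C PROOFS FOR SECTION 4

### C.1 Proof of Theorem 4.1

*(a)* Let $\Gamma_j=Z_{j-1}-Z_j$, $D_j=\sum_{i\in B_j}H_{ii}$, and $\boldsymbol\xi_j=\nabla y(\mathbf x^{j-1})$. Equation (2) gives
$$\Gamma_j\le D_j/3-\boldsymbol\xi_j^\top\mathbf u^j-\tfrac12\|\mathbf u^j\|_{\mathbf H}^2.\tag{10}$$
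The triangle and Cauchy–Schwarz inequalities give $\|\mathbf x^*_{B_j}\|_{\mathbf H}\le\sqrt{bD_j}$. Apply (3) with $\mathbf u=\mathbf 0$, with $\mathbf u=\mathbf u^j/2$ together with (10), and with $\mathbf u=\mathbf x^*_{B_j}/\sqrt{3b}$. These three choices yield
$$D_j\le6\Gamma_j,\qquad\|\mathbf u^j\|_{\mathbf H}^2\le4\Gamma_j,\qquad-\boldsymbol\xi_j^\top\mathbf x^*_{B_j}\le\sqrt{3b}\,\Gamma_j.$$
It follows that $\bar y-y(\mathbf 0)\le2\Gamma$, $\|\mathbf x^{j-1}\|_{\mathbf H}\le2\sqrt{m\Gamma}$, and $\sum_j\|\mathbf x^*_{B_j}\|_{\mathbf H}\le\sqrt{6d\Gamma}$. By convexity and $\nabla y(\mathbf 0)=\boldsymbol\xi_j-\mathbf H\mathbf x^{j-1}$,
$$y(\mathbf 0)-y^*\le\sum_j(\mathbf H\mathbf x^{j-1}-\boldsymbol\xi_j)^\top\mathbf x^*_{B_j}\le\big(\sqrt{24md}+\sqrt{3b}\big)\Gamma.$$
Since $\sqrt{md}\ge2\sqrt b\ge2$, we conclude that $\Delta\le7\sqrt{md}\,\Gamma$.

*(b)* Choose an integer $\theta$ with the parity of $b$ and $\sqrt b\le\theta\le\min\{b,2\sqrt b\}$. For $b\le3$, take $\theta=b$. For $b\ge4$, the interval has length at least two.

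Use the objective (5) and write $\sigma_j=\sum_{i\in B_j}x_i$. Up to a constant, the response in layer $j$ is $\frac12(\sigma_1+\dots+\sigma_j)^2-\theta j\sigma_j$. By induction, its unique minimizer is $\sigma_j=\theta$, which is attainable with entries $\pm1$. Hence $y(\hat{\mathbf x})=-m\theta^2/2$, while $0\le\bar y\le d/3$.

For comparison, let $h=\lfloor m/2\rfloor$. Set the first $h$ batches to $-1$ and the last $h$ to $1$. If $m$ is odd, give the middle batch a sum of $0$ or $1$, which makes a nonpositive contribution to $y$. This solution shows that $\Delta\ge\theta bh(m-h)\ge\frac29\theta bm^2$. Therefore,
$$\frac\Gamma\Delta\le\frac9{2m}\Big(\frac1{3\theta}+\frac\theta{2b}\Big)\le\frac6{\sqrt{md}}.$$
Since $L=d$, the same bound on $\Delta$ gives $L/\Delta=O((md)^{-1/2})$.

*(c)* Use the same objective with $B_1=\{1,\dots,b\}$. By symmetry, a marginal score is constant on $B_1$ and on $B_2$, so the top layer is one of these two sets. If it is $B_1$, Part (b) applies.

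If it is $B_2$, the search picks the attainable $\sigma_2$ nearest to $2\theta$. Consecutive attainable sums differ by at most one, so $\sigma_2\le5\theta/2$. With $W=\sigma_1+\sigma_2$,
$$y(\hat{\mathbf x})=\tfrac12W^2-\theta W-\theta\sigma_2\ge-3\theta^2.$$
Since $\Delta\ge\theta b$, we obtain $\Gamma/\Delta\le2/(3\theta)+3\theta/b\le10/\sqrt d$. ∎

### C.2 Proof of Proposition 4.2

*(a)* Write $\Delta=A_1+A_2+A_3$, where
$$A_1=-\nabla y(\mathbf 0)^\top\mathbf x^*,\qquad A_2=-\sum_{i<l}H_{il}x_i^*x_l^*,\qquad A_3=\tfrac12\sum_iH_{ii}\big(v_i-(x_i^*)^2\big).$$
Each layer's gain is nonnegative and is at least the expected gain of any random trial node. We use three trials.

First, giving the coordinates of $\mathbf x^*$ independent uniform signs in every layer shows that $\Gamma\ge A_3$.

Next, $\mathrm E|U_i|\ge1/2$ by (1). Multiplying each $|U_i|$ by an independent biased sign thus gives a feasible vector $\mathbf W$ with independent coordinates, $\mathrm E[W_i]=x_i^*/2$, and $\mathrm E[W_i^2]=v_i$. Two dimensions share a batch with probability $p=(b-1)/(d-1)\ge1/(2m)$. Trying $\pm\mathbf W_{B_j}$ in every layer, with one uniform sign for the whole batch, gives $\Gamma\ge pA_2/4$. Hence $\max\{A_2,0\}\le8m\Gamma$.

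Finally, trying $\mathbf W_{B_1}$ in the top layer gives $\Gamma\ge(A_1+pA_2/2)/(2m)$. Hence $A_1+\min\{A_2,0\}\le2m\Gamma$. Adding the three bounds yields $\Delta\le11m\Gamma$.

*(b)* The claim is trivial for $m\le3$. For $m\ge4$, take
$$y(\mathbf x)=\frac2{md}\|\mathbf x\|_2^2-\Big(\frac1d\sum_ix_i\Big)^2.$$
If all earlier layers chose zero, the response at $\mathbf u\in\mathscr X_{B_j}$ exceeds that at zero by $y(\mathbf u)\ge\|\mathbf u\|_2^2/(md)$. Thus $\hat{\mathbf x}=\mathbf 0$ and $0\le\Gamma=\bar y\le4/(3m)$. On the other hand, $\Delta\ge-y(\mathbf 1)=1-2/m\ge1/2$.

*(c)* Let $\kappa=3d(2/3)^b$, with $d$ large enough that $\kappa<1$, and take
$$y(\mathbf x)=\max_ix_i-\frac\kappa d\sum_ix_i.$$
At every top-layer node, the expected maximum lies in $[1-2(2/3)^b,\,1]$. Any node other than the all-ones node pays at least $\kappa/d=3(2/3)^b$ more in the linear term. The search therefore selects the all-ones node, and $y(\hat{\mathbf x})\ge1-\kappa$. Since $0\le\bar y\le1$ and $y(-\mathbf 1)=\kappa-1$, we have $\Gamma/\Delta\le\kappa/(1-\kappa)$. ∎
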